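# On distinguishability of two unbounded sets of hypotheses separated in a norm

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G10; Secondary 60G15, 62G20.
*Key words and phrases.* Signal detection, distinguishability, composite hypotheses, majorizing measures, measurable seminorms.

**Abstract.** A signal $S\in L_2(0,1)$ is observed in Gaussian white noise of level $\epsilon$. Two bounded sets of signals are known to be distinguishable iff a finite-dimensional projection separates them. We find how far each half of this criterion extends to unbounded sets. Let $p$ be a continuous seminorm and let $w$ be its expected value on unit white noise. If $w<\infty$, any two sets at $p$-distance a large multiple of $\epsilon w$ can be tested. For every such $p$ we construct a convex hypothesis and an alternative, at $p$-distance at least $c\epsilon w$, for which the two error probabilities of any test sum to at least $1/2$. The constant $c$ is absolute. We deduce that all pairs at positive $p$-distance are distinguishable iff $w<\infty$, and that all of them admit a nontrivial test at every noise level iff $p$ is measurable in the sense of Gross. The necessity half of the criterion holds on a convex set iff this set is bounded or lies in the sum of a finite-dimensional subspace and a compact set.

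**1. General Setting and Main Results.** A standard way to distinguish two hypotheses is to find a distance in which they are separated and in which the parameter can be estimated (Hoeffding and Wolfowitz (1958)). This method can be wasteful. A simple hypothesis in $R^d$ can be tested at Euclidean distance of order $\epsilon d^{1/4}$, while the estimation error has order $\epsilon d^{1/2}$ (see Ingster (1993)).

For bounded sets of signals the method nevertheless decides the question of distinguishability. Ermakov (1996) showed that two such sets are distinguishable iff their projections on some finite-dimensional subspace are separated. Separation has to be understood as positive distance: zero and an orthonormal sequence $e_k$ are indistinguishable, although their projections on the line through $\sum 2^{-k}e_k$ are disjoint. Ermakov (2015) gives the criterion in terms of weak closures and relates it to the theorem of Le Cam and Schwartz (1960).

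We drop boundedness and ask two questions. Which seminorms can replace the finite-dimensional projection in the sufficiency part? On which convex sets of signals does the necessity part remain true?

The first question requires examples of sets that are far apart and still cannot be distinguished. Such examples are known for particular norms. Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) showed that the $L_1$-norm is as hard to estimate as the signal itself, up to logarithmic factors. Kania, Manole, Wasserman and Balakrishnan (2025) study the corresponding testing problems for $l_p$-balls. For the Euclidean norm, Blanchard, Carpentier and Gutzeit (2018) reach the order $\epsilon d^{1/2}$ with a convex hypothesis, again up to logarithmic factors. Lower bounds of this order for Lipschitz functionals are contained in Nemirovski (2000) and Koltchinskii and Zhilova (2021).

We know of no earlier lower bound that has the correct order for every norm. Our main result is such a bound, with an absolute constant and a convex hypothesis. We treat only signal detection and do not consider hypotheses about a density.

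The observation is the process
$$dY(x)=S(x)\,dx+\epsilon\,dB(x),\qquad x\in(0,1),$$
where $B$ is a Wiener process. Tests take values in $[0,1]$. For nonempty sets $\Theta_1,\Theta_2\subset L_2=L_2(0,1)$ put
$$R_\epsilon(\Theta_1,\Theta_2)=\inf_K\Big(\sup_{S\in\Theta_1}E_SK+\sup_{S\in\Theta_2}E_S(1-K)\Big).$$
Noise can always be added, so $R_\epsilon$ is nondecreasing in $\epsilon$. The sets are *distinguishable* if $R_\epsilon<1$ for some $\epsilon>0$, and hence for all smaller $\epsilon$.

Let $\Pi_H$ be the orthogonal projection on a subspace $H$, and let $\xi(t)=\int t\,dB$ for $t\in L_2$. For a bounded set $T\subset L_2$ define
$$\sigma(T)=\sup_{t\in T}\|t\|,\qquad w(T)=\sup_{T_0\subset T\ \text{finite}}E\max_{t\in T_0}\xi(t).$$
The width $w$ is subadditive under sums of sets and does not increase under orthogonal projections.

Throughout, $p$ is a nonzero continuous seminorm on $L_2$ and $T_p=\{t:(t,S)\le p(S)\text{ for all }S\}$. The set $T_p$ is bounded, convex and symmetric, and $p(S)=\sup_{t\in T_p}(t,S)$. We write
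$$\sigma(p)=\sigma(T_p),\qquad w(p)=w(T_p),\qquad w_*(p)=\inf_{\dim H<\infty}w(\Pi_{H^\perp}T_p).$$
For a norm on a $d$-dimensional subspace, composed with the projection on it, $w(p)$ is the expected norm of a standard Gaussian vector. Since
$$w(T)\le w(\Pi_{H^\perp}T)+\sigma(T)\sqrt{\dim H},\tag{1.1}$$
the numbers $w(p)$ and $w_*(p)$ are finite or infinite together. The condition $w(p)<\infty$ says that $T_p$ is a GB-set (Dudley (1967)). The condition $w_*(p)=0$ is measurability in the sense of Gross (1967), stated with expectations.

Put $p(\Theta_1,\Theta_2)=\inf\{p(S_1-S_2):S_i\in\Theta_i\}$. For a seminorm $q$ and $a>0$ put
$$R_\epsilon(q,a)=R_\epsilon(\{S:q(S)\le a\},\{S:q(S)\ge 2a\}).$$
If $q\le p$, these two sets are closed and their $p$-distance is at least $a$. Below, $c>0$ is an absolute constant.

**Theorem 1.1.** *Let $w=w(p)<\infty$ and $\sigma=\sigma(p)$.*

*i. If $p(\Theta_1,\Theta_2)=r\ge2\epsilon w$, then*
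$$R_\epsilon(\Theta_1,\Theta_2)\le2\exp\{-(r-2\epsilon w)^2/(8\epsilon^2\sigma^2)\}.$$

*ii. There is a seminorm $q\le p$, the maximum of the absolute values of finitely many linear functionals, such that*
$$R_\epsilon(q,a)\ge1-\tfrac12\exp\{-cw^2/\sigma^2\}\qquad\text{whenever }0<a\le c\epsilon w.$$

Part i is the distance method. Since $\sigma\le\sqrt{\pi/2}\,w$, it gives $R_\epsilon<1/2$ for $r\ge 8\epsilon w$. Part ii shows that there is no norm for which this sufficient distance can be reduced by more than a constant factor. The next theorem finds the distance at which even a trivial advantage can be lost.

**Theorem 1.2.** *Let $w_*=w_*(p)\in[0,\infty]$.*

*i. If $p(\Theta_1,\Theta_2)>2\epsilon w_*$, then $R_\epsilon(\Theta_1,\Theta_2)<1$.*

*ii. If $w_*>0$, there is a nonzero seminorm $q\le p$ such that $R_\epsilon(q,a)=1$ whenever $0<a\le c\epsilon w_*$.*

The answer to the first question follows at once.

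**Corollary 1.3.** *All pairs of sets at positive $p$-distance are distinguishable iff $w(p)<\infty$. All such pairs satisfy $R_\epsilon<1$ for every $\epsilon>0$ iff $w_*(p)=0$.*

Two examples illustrate these statements. Let $S_j$ be the coefficients of $S$ in an orthonormal basis.

First take $p^2(S)=\sum_j S_j^2/j$, so that $w(p)=\infty$. By the entropy bound for diagonal operators (see Carl and Stephani (1990)), an $L_2$-ball of radius $b\ge r$ contains at most $\exp\{Cb^2/r^2\}$ points with pairwise $p$-distances at least $r$. In any family with pairwise $p$-distances at least $r$, maximum likelihood therefore identifies the signal with error probability at most
$$\sum_{k\ge1}\exp\{C(k+1)^2-k^2r^2/(8\epsilon^2)\},$$
which tends to zero as $\epsilon\to0$. Yet Theorem 1.2 gives two indistinguishable sets at $p$-distance at least one. Thus our lower bounds cannot be obtained by splitting a separated family into two classes, as in arguments based on Fano's lemma.

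Next take $p^2(S)=\sup_k2^{-k}\sum_{2^k\le j<2^{k+1}}S_j^2$. Concentration of chi-square variables gives $1\le w_*(p)\le w(p)<\infty$. Every pair at positive distance is distinguishable, but some pairs have $R_\epsilon=1$ above a critical noise level.

The second question has a simpler answer.

**Theorem 1.4.** *For a convex set $U\subset L_2$ the following are equivalent.*

*i. Any two distinguishable subsets of $U$ have projections at positive distance on some finite-dimensional subspace.*

*ii. For any two distinguishable subsets $\Theta_1,\Theta_2$ of $U$, the sets $\{0\}$ and $\Theta_1-\Theta_2$ are distinguishable.*

*iii. $U$ is bounded, or is contained in the sum of a finite-dimensional subspace and a compact set.*

*If iii fails, $U$ contains two closed distinguishable sets such that $p(\Theta_1,\Theta_2)=0$ for every $p$ with $w(p)<\infty$.*

**Remark.** Theorem 1.1 also has a meaning for estimation. Let $w=w(p)<\infty$. Any functional $g$ with $|g(S)-g(S')|\le p(S-S')$ can be estimated with mean absolute error at most $\epsilon w$, by applying a Lipschitz extension of $g$ to the observation. Now take $g=q$ and $a=c\epsilon w$. Comparing an estimator with the threshold $3a/2$ gives a test, so by part ii its maximal mean absolute error is at least $c\epsilon w/8$. Thus $p$ dominates a seminorm whose value is as hard to estimate, up to a constant, as the whole signal in the loss $p$.

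The idea of the lower bound is to thin the set $T_p$ at random on all scales at once. The thinned set defines $q$, and $q$ is small on a typical Gaussian signal. It stays large on those Gaussian signals whose maximizing functional survived. The noise hides the difference between the two kinds of signals.

Replacing a prior by a random subsample with almost the same output law is the soft covering argument of Wyner (1975) and Han and Verdú (1993). We combine it with majorizing measures and hypercontractivity. De, Nadimpalli, O'Donnell and Servedio (2024) and Nadimpalli (2026) sparsify Gaussian suprema so as to preserve them. Here the purpose is to lower them.

**2. Proof of Theorem 1.1.** We use four known results. Let $Z$ be a standard Gaussian vector in $R^d$ and $\gamma$ its law.

A. *Majorizing measures* (Talagrand (1987); see Talagrand (2014), Chapter 2). There is an absolute constant $L$ with the following property. Every finite set $T\subset L_2$ has successively finer partitions $\mathcal A_0=\{T\},\mathcal A_1,\dots$ with $|\mathcal A_n|\le2^{2^n}$ and
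$$\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(t)\le Lw(T),\qquad t\in T.\tag{2.1}$$
Here $A_n(t)$ is the cell of $\mathcal A_n$ containing $t$.

B. *Hypercontractivity* (Nelson (1973)). For $0<\rho<1$ the operator $U_\rho f(z)=Ef(\rho z+\sqrt{1-\rho^2}\,Z)$ is self-adjoint in $L_2(\gamma)$, and $\|U_\rho f\|_{L_2(\gamma)}\le\|f\|_{L_{1+\rho^2}(\gamma)}$.

C. *Concentration.* If $T$ is countable and $w(T)<\infty$, each of the two probabilities that $\sup_T\xi$ deviates from its mean by at least $u$, upwards or downwards, is at most $\exp\{-u^2/(2\sigma^2(T))\}$.

D. *Sudakov's inequality* implies that a bounded set with $w(T)<\infty$ is relatively compact.

For C and D see Boucheron, Lugosi and Massart (2013), Chapters 5 and 13. We also use the elementary relations
$$R_\epsilon(\lambda\Theta_1,\lambda\Theta_2)=R_{\epsilon/\lambda}(\Theta_1,\Theta_2),\qquad R_\epsilon(\{S_1\},\{S_2\})\ge1-\|S_1-S_2\|/\epsilon.\tag{2.2}$$
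In particular, $R_\epsilon(q,a)$ is a nonincreasing function of $a/\epsilon$.

*Proof of part i.* Let $T^0$ and $\Theta_1^0$ be countable dense subsets of $T_p$ and $\Theta_1$. For $S\in L_2$ write $\bar S=((t,S))_{t\in T^0}$, and put $\bar Y=(\int t\,dY)_{t\in T^0}$. For $y\in R^{T^0}$ define
$$G(y)=\min\Big\{r,\ \inf_{S\in\Theta_1^0}\sup_{t\in T^0}|y_t-(t,S)|\Big\}.\tag{2.3}$$
This function is measurable and $1$-Lipschitz for the supremum distance. Moreover $G(\bar S)=0$ on $\Theta_1$ and $G(\bar S)=r$ on $\Theta_2$. The test that rejects when $G(\bar Y)\ge r/2$ can therefore err only if $\epsilon\sup_{T^0}|\xi|\ge r/2$. The supremum has mean $w$, and C gives the bound.

Part ii follows from its finite version.

**Lemma 2.1.** *There is an absolute constant $c_0>0$ with the following property. Let $T\subset L_2$ be a finite symmetric set with linear span $H\ne\{0\}$. Then there is $F\subset T$ such that the seminorm $q(S)=\max_{t\in F}|(t,S)|$ satisfies*
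$$R_1(\{S\in H:q(S)\le a\},\{S\in H:q(S)\ge2a\})\ge1-\tfrac12\exp\{-c_0w^2(T)/\sigma^2(T)\}$$
*for all $0<a\le c_0w(T)$.*

*Proof of Lemma 2.1.* Identify $H$ with $R^d$. For signals in $H$ the projection of the observation on $H$ is sufficient, so we observe $S+Z$. Write $w=w(T)$, $\sigma=\sigma(T)$ and $m=w/\sigma$. We first suppose that $m\ge m_0$, where $m_0$ is a large absolute constant.

*The random selection.* Take the partitions from A, and put
$$\rho=\frac1{16(1+\sqrt2L)},\qquad M_n=2^{4\rho^22^n}.$$
Define $n_0$ by $2^{n_0}\le m^2<2^{n_0+1}$. By (2.1) there is $n_1\ge n_0$ such that $\mathcal A_{n_1}$ consists of single points. Below, $n$ runs from $n_0$ to $n_1$.

Put $M=M_{n_0}$. Then $M\ge2^{2\rho^2m^2}$, and we take $m_0$ so large that $M\ge4$. Since $M_{n+1}=M_n^2$,
$$\sum_nM_n^{-1/2}\le2M^{-1/2},\qquad\sum_nM_n^{-1}\le2M^{-1}.\tag{2.4}$$

Let $\tau(z)$ maximize $(t,z)$ over $t\in T$, with ties broken by a fixed order. For a cell $A$ put $\gamma_A=\gamma(\tau\in A)$. We discard cells with $\gamma_A=0$ and regard cells of different levels as distinct.

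The parent $A'$ of $A\in\mathcal A_n$ is the cell of $\mathcal A_{n-1}$ containing it. The cells of level $n_0$ are instead given a common formal parent, which is always selected and has $\pi_{A'}=1$. Define recursively
$$\pi_A=\min\{\pi_{A'},\,M_n\gamma_A\},\qquad A\in\mathcal A_n.$$

We select cells level by level. If $A'$ is selected, then $A$ is selected with probability $\pi_A/\pi_{A'}$, independently of all other choices. Otherwise $A$ is not selected. Let $I_A$ indicate selection, and let $E^*$ denote expectation over the selection. Then
$$E^*I_A=\pi_A,\qquad E^*\sum_{A\in\mathcal A_n}I_A\le M_n.\tag{2.5}$$
Let $F$ consist of the points selected at level $n_1$, with $q=0$ if $F$ is empty. Put
$$f(z)=\sum_{A\in\mathcal A_{n_1}}\frac{I_A}{\pi_A}\,1\{\tau(z)\in A\}.$$
Then $E^*f=1$ almost everywhere, and $f(z)>0$ only if $\tau(z)\in F$. We will use $\gamma$ and $f\gamma$, suitably scaled, as the two a priori measures.

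*The noise hides the selection.* Put $\zeta_A=I_A/\pi_A-I_{A'}/\pi_{A'}$. Telescoping gives, almost everywhere,
$$f-1=\sum_n\sum_{A\in\mathcal A_n}\zeta_A\,1\{\tau\in A\}.$$
Given the earlier levels, the variables $\zeta_A$ of one level are independent and centered. Hence all the $\zeta_A$ are pairwise uncorrelated. Furthermore,
$$E^*\zeta_A^2=\frac1{\pi_A}-\frac1{\pi_{A'}}\le\frac1{M_n\gamma_A},$$
because the difference vanishes unless $\pi_A=M_n\gamma_A$.

By B, $\|U_\rho1\{\tau\in A\}\|_2^2\le\gamma_A^{2/(1+\rho^2)}$. Put $\theta=(1-\rho^2)/(1+\rho^2)$. Hölder's inequality gives
$$\sum_{A\in\mathcal A_n}\gamma_A^\theta\le|\mathcal A_n|^{1-\theta}\le|\mathcal A_n|^{2\rho^2}\le M_n^{1/2}.$$
Therefore
$$E^*\|U_\rho f-1\|_2^2\le\sum_nM_n^{-1}\sum_{A\in\mathcal A_n}\gamma_A^\theta\le\sum_nM_n^{-1/2}.$$
With (2.4), the quantity $D=\int|U_\rho f-1|\,d\gamma$ satisfies
$$E^*D\le\sqrt2\,M^{-1/4}.\tag{2.6}$$

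*The seminorm is small under $\gamma$.* Fix a point $t_A$ in each cell. For $n>n_0$ put $d_A=\operatorname{diam}A'$. At level $n_0$ put $t_{A'}=0$ and $d_A=\sigma$. In both cases $\|t_A-t_{A'}\|\le d_A$.

Let $x_n=2\sqrt{\ln M_n}\le4\rho2^{n/2}$. For $A\in\mathcal A_n$ we have
$$\gamma\{z:|(t_A-t_{A'},z)|>x_nd_A\}\le2M_n^{-2}.$$
Suppose that $z$ lies in none of these sets with $A$ selected. Each $t\in F$ is the sum of the increments $t_A-t_{A'}$ along its chain of selected cells. By (2.1),
$$|(t,z)|\le4\rho\Big(2^{n_0/2}\sigma+\sum_{n>n_0}2^{n/2}\operatorname{diam}A_{n-1}(t)\Big)\le4\rho(1+\sqrt2L)w=w/4.$$
Put $e_1=\gamma(q>w/4)$. The union bound, (2.5) and (2.4) give
$$E^*e_1\le2\sum_nM_n^{-1}\le4M^{-1}.\tag{2.7}$$

*The seminorm is large under $f\gamma$.* If $f(z)>0$, then $q(z)\ge(\tau(z),z)=\max_{t\in T}(t,z)$. Put $e_2=\int f\,1\{q<w/2\}\,d\gamma$. Since $E^*f=1$, C gives
$$E^*e_2\le\gamma\{z:\max_{t\in T}(t,z)<w/2\}\le e^{-m^2/8}.\tag{2.8}$$

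*The error probabilities.* By (2.6)–(2.8), if $m_0$ is large enough, some selection satisfies
$$e_1+e_2+2D\le7\cdot2^{-\rho^2m^2/2}+e^{-m^2/8}\le\tfrac12e^{-\rho^2m^2/4}.\tag{2.9}$$
Fix this selection. Put $\kappa=\rho/\sqrt{1-\rho^2}$ and $a_0=\kappa w/4$.

Let $K$ be a test of $q(S)\le a_0$ against $q(S)\ge2a_0$, with maximal error probabilities $\alpha$ and $\beta$. Write $K$ as a function of $\sqrt{1-\rho^2}\,(S+Z)$. Its power at $S=\kappa z$ is then $U_\rho K(z)$. Hence
$$\int K\,d\gamma=\int U_\rho K\,d\gamma\le\alpha+e_1.$$
Since $\int f\,d\gamma\le1+D$ and $\beta\le1$,
$$\int(1-K)\,U_\rho f\,d\gamma=\int(1-U_\rho K)f\,d\gamma\le\beta+D+e_2.$$
The left side is at least $1-\int K\,d\gamma-D$. Therefore
$$\alpha+\beta\ge1-e_1-e_2-2D.$$
By (2.9) and (2.2), this proves the lemma for $m\ge m_0$ with any $c_0\le\rho^2/4$.

If $m<m_0$, take $F=\{t\}$ with $\|t\|=\sigma$. The signals $at/\sigma^2$ and $2at/\sigma^2$ belong to the two sets and lie at distance $a/\sigma\le c_0m_0$. Choose $c_0$ so that also $c_0m_0\le1/4$ and $c_0m_0^2\le\ln2$. Then (2.2) gives the required bound, and the lemma is proved.

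*Proof of part ii.* Apply Lemma 2.1 to a finite symmetric set $T\subset T_p$ with $w(T)\ge w(p)/2$. Then $q\le p$ and $\sigma(T)\le\sigma(p)$. By (2.2), the assertion holds with $c=c_0/4$.

**3. Proof of Theorem 1.2.** *Proof of part i.* Put $r=p(\Theta_1,\Theta_2)$. Choose a finite-dimensional subspace $H\neq\{0\}$ and $\eta>0$ such that
$$\epsilon\,w(\Pi_{H^\perp}T_p)+\eta<r/2.$$

We remove the noise in $H$ by deconvolution. There is a probability density $k$ on $H$ whose Fourier transform is smooth and compactly supported and which satisfies $\sigma(p)\int\|h\|k(h)\,dh\le\eta$. To obtain it, take the squared modulus of the Fourier transform of a smooth compactly supported function, normalize, and rescale.

Let $\varphi_\epsilon$ be the density of $N(0,\epsilon^2I)$ on $H$. The ratio $\hat k/\hat\varphi_\epsilon$ is smooth and compactly supported. Hence $k=\psi*\varphi_\epsilon$ for a real integrable function $\psi$.

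With $G$ from (2.3), define
$$V=\int_HG(\bar Y+\bar h)\,\psi(h)\,dh.$$
Then $|V|\le r\|\psi\|_1$. The process $\xi^\perp=(\xi(\Pi_{H^\perp}t))_{t\in T^0}$ is independent of the noise in $H$. Integrating over the latter gives
$$E_SV=E\int_HG(\bar S+\bar h+\epsilon\xi^\perp)\,k(h)\,dh.$$
The Lipschitz property of $G$ implies, for all $S$,
$$|E_SV-G(\bar S)|\le\eta+\epsilon\,w(\Pi_{H^\perp}T_p)<r/2.$$
Since $G(\bar S)$ equals $0$ on $\Theta_1$ and $r$ on $\Theta_2$, the test $K=\frac12+V/(2r\|\psi\|_1)$ shows that $R_\epsilon<1$.

For part ii we join a sequence of examples from Lemma 2.1 into one seminorm. The next lemma keeps them from interfering with each other.

**Lemma 3.1.** *Let $0<W<w_*(p)/2$ and $\eta>0$, and let $H$ be a finite-dimensional subspace. Then there is a finite symmetric set $T\subset T_p$ such that $\sigma(\Pi_HT)\le\eta$, and the set $T'=\Pi_{H^\perp}T$ satisfies $w(T')\ge W$ and $\sigma(T')\le\eta\,w(T')$.*

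*Proof of Lemma 3.1.* First let $w(p)<\infty$. Put $\delta=\eta\min\{1,W\}$ and $Q=\{t\in T_p:\|t\|\le\delta\}$. By D, the set $T_p$ has a finite $\delta$-net $N\subset T_p$. Convexity and symmetry give $T_p\subset N+2Q$.

Let $H_1$ be spanned by $H$ and $N$. Then
$$w_*(p)\le w(\Pi_{H_1^\perp}T_p)\le2w(\Pi_{H_1^\perp}Q)\le2w(\Pi_{H^\perp}Q).$$
So some finite symmetric $T\subset Q$ has $w(T')\ge W$. The other two requirements follow from the choice of $\delta$.

Now let $w(p)=\infty$, and put $Q=\{t\in T_p:\|\Pi_Ht\|\le\eta\}$. Choose a finite set $N\subset T_p$ whose projection is an $\eta$-net of $\Pi_HT_p$. Again $T_p\subset N+2Q$, so $w(Q)=\infty$. By (1.1), $w(\Pi_{H^\perp}Q)=\infty$. It remains to take a finite symmetric $T\subset Q$ with $w(T')\ge\max\{W,\sigma(p)/\eta\}$.

*Proof of part ii.* By (2.2) we may take $\epsilon=1$. We use the fact that $R_1(\Theta_1,\Theta_2)$ is the supremum of the risks for bounded subsets of $\Theta_1,\Theta_2$. Indeed, the tests form a weak-star compact subset of $L_\infty(P_0)$, where $P_0$ is the law of pure noise, and every map $K\mapsto E_SK$ is continuous on it.

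Put $W_j=w_*/4$ if $w_*<\infty$, and $W_j=j$ otherwise. Let $a_j=c_0W_j$. We construct finite-dimensional subspaces $H_j$ and numbers $b_j$ inductively, starting from $H_0=\{0\}$ and $b_0=1$.

At step $j$ apply Lemma 3.1 with
$$H=H_{j-1},\qquad W=W_j,\qquad\eta=\eta_j=\min\{1/j,\ a_1/b_{j-1}\}.$$
This gives sets $T_j$ and $T_j'$. Apply Lemma 2.1 to $T_j'$, and let $F_j\subset T_j$ be a set projecting onto the resulting subset of $T_j'$. Put $q_j(S)=\max_{t\in F_j}|(t,S)|$. On $H_{j-1}^\perp$ this is the seminorm given by Lemma 2.1.

Consequently the span of $T_j'$ contains bounded sets $\Theta_{1j}\subset\{q_j\le a_j\}$ and $\Theta_{2j}\subset\{q_j\ge2a_j\}$ with
$$R_1(\Theta_{1j},\Theta_{2j})\ge1-e^{-c_0j^2}.$$
Let $H_j$ be spanned by $H_{j-1}$ and $T_j$. Choose $b_j\ge b_{j-1}$ bounding the norms of all signals in $\Theta_{1j}$.

Define $q=\sup_jq_j$, so that $q\le p$. Let $S\in\Theta_{1j}$. If $i<j$, then $F_i\subset H_{j-1}$, and hence $q_i(S)=0$. If $i>j$, then $S\in H_{i-1}$, and hence
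$$q_i(S)\le\eta_ib_{i-1}\le a_1\le a_j.$$
Thus $q\le a_j$ on $\Theta_{1j}$, while $q\ge2a_j$ on $\Theta_{2j}$. It follows that $R_1(q,a_j)\ge1-e^{-c_0j^2}$.

Any number $0<a\le c_0w_*/4$ satisfies $a\le a_j$ for all large $j$. Therefore $R_1(q,a)=1$, which completes the proof.

**4. Proof of Theorem 1.4.** The implication i $\Rightarrow$ ii follows from Theorem 1.1 i with $p(S)=\|\Pi_HS\|$.

We next prove iii $\Rightarrow$ i. For bounded $U$ this is the theorem of Ermakov (1996); we include a short argument. Suppose a test $K$ has error sum at most $1-\delta$ at noise level $\epsilon$, where $\delta>0$. Let $K_n$ be its conditional expectation under $P_0$ given the first $n$ coordinates of the observation in an orthonormal basis. Then
$$|E_SK-E_SK_n|\le\|K-K_n\|_{L_2(P_0)}\exp\{\|S\|^2/(2\epsilon^2)\}.$$
The right side tends to zero uniformly on $U$. So some $K_n$ has error sum less than one. By (2.2), the projections on the first $n$ coordinates are at positive distance.

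Now let $U\subset H+C$, where $H$ is finite-dimensional and $C$ is compact. By (2.2), distinguishable subsets of $U$ are at some $L_2$-distance $r>0$. Take a finite-dimensional subspace containing $H$ and lying within $r/3$ of every point of $C$. The projections on it are at distance at least $r/3$.

For the remaining assertions we need the following fact.

**Lemma 4.1.** *Let $V$ be convex and symmetric, and let its intersection with the unit ball be relatively compact. Then $V$ is contained in the sum of a finite-dimensional subspace and a compact set.*

*Proof of Lemma 4.1.* We may suppose that $V$ is closed. The lines through zero contained in $V$ form a closed subspace $H$. Its unit ball is compact, so $\dim H<\infty$. Closedness and convexity give $V=H+C$, where $C=V\cap H^\perp$.

Suppose $v_k\in C$ and $\|v_k\|\to\infty$. A subsequence of $v_k/\|v_k\|$ converges to a unit vector of $H^\perp$, and the line through this vector lies in $V$. This contradicts the definition of $H$. Hence $C$ is bounded, and therefore compact.

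Suppose now that iii fails. By Lemma 4.1, the set $V=U-U$ contains a bounded sequence $u_k$ whose pairwise distances are bounded away from zero. We may assume that it converges weakly. The vectors $v_k=(u_{2k}-u_{2k+1})/2$ belong to $V$, tend weakly to zero, and have norms bounded away from zero.

Write $v_k=y_k-y_k'$ with $y_k,y_k'\in U$. Since $U$ is unbounded, we can choose $x_k\in U$ successively so that both signals
$$S_k=(x_k+y_k)/2,\qquad S_k'=(x_k+y_k')/2$$
have norms exceeding by at least $k$ the norms of all previously chosen signals. The sets $\Theta_1=\{S_k\}$ and $\Theta_2=\{S_k'\}$ are closed and lie in $U$. Put $\delta=\inf_k\|S_k-S_k'\|>0$.

Under a signal $S$, the likelihood of another signal $S'$ is at least that of $S$ with probability at most $\exp\{-\|S-S'\|^2/(8\epsilon^2)\}$. Hence maximum likelihood over $\Theta_1\cup\Theta_2$ fails to identify the signal with probability at most
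$$e^{-\delta^2/(8\epsilon^2)}+2\sum_{j\ge1}e^{-j^2/(8\epsilon^2)}.$$
This tends to zero with $\epsilon$, so $\Theta_1$ and $\Theta_2$ are distinguishable.

On the other hand, $\Theta_1-\Theta_2$ contains the bounded weakly null sequence $v_k/2$. By the bounded case, this sequence is indistinguishable from zero, so ii fails. Finally, if $w(p)<\infty$, then $T_p$ is relatively compact by D. Hence $p(v_k)\to0$ and $p(\Theta_1,\Theta_2)=0$. This proves Theorem 1.4.
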